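# Doing Without Optimism In Fixed-Confidence Top-$m$ Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based algorithms for pure exploration reach the optimal sample complexity with the help of optimistic bonuses or forced exploration. Réda, Tirinzoni and Degenne found that their algorithm for misspecified linear bandits is faster without bonuses, and conjectured that its online learner makes them unnecessary. We determine when this is so, for Gaussian Top-$m$ identification with a unique answer.

In linear and unstructured models, the conjecture holds for exponential weights with learning rate of order $1/\sqrt t$: the expected sample complexity is $T^\star\log(1/\delta)+\tilde O(\sqrt{\log(1/\delta)})$, where $T^\star$ is the characteristic time. In symmetric polytope models, which include bounded misspecified linear models, we study regularized learners with the same rate, started from one pull of each arm. We prove that the normalized stopping time converges to the characteristic time of the problem restricted to the arms that are never abandoned. Such a learner is asymptotically optimal on all misspecified instances if and only if its link function $\psi$ satisfies $\int_0^\infty x\psi(x)\,dx=\infty$. Tsallis entropies of order at most $1/2$ pass this test and exponential weights fail it. Finally, with the same initialization, AdaHedge can lose a factor of order $K/\log K$ on a misspecified instance with $K$ arms. For small $\delta$, its expected sample complexity is infinite on a three-armed unstructured instance with tied suboptimal arms.

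## 1 Introduction

In fixed-confidence Top-$m$ identification, an algorithm samples $K$ arms until it can name the $m$ best with error probability at most $\delta$. On an instance $\mu$ it needs about $T^\star(\mu)\log(1/\delta)$ samples. The characteristic time $T^\star(\mu)$ comes from a zero-sum game between an allocation of samples and an alternative instance [5, 10]. This suggests an efficient method: an online learner proposes allocations, and its opponent answers with the closest alternative [6, 7, 15].

The game depends on the unknown $\mu$. An estimate can be wrong on precisely the arms that the learner has stopped sampling, so existing analyses add exploration. They either force samples of every arm or inflate the learner's gains with confidence bonuses.

Réda, Tirinzoni and Degenne [17] use bonuses in MisLid, their algorithm for misspecified linear bandits. The variant with plain empirical gains was the fastest in their comparison, and they ran it on their largest data set. They conjectured that the rest of the algorithm, in particular the learner, is conservative enough for optimism to be dropped. We show that the answer depends on both the model and the learner.

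**Contributions.** (1) With exponential weights at rate $\eta/\sqrt t$, empirical gains are asymptotically optimal on every linear or unstructured instance with a unique answer. The bound holds for all $\delta$, and a suitable prior makes it polylogarithmic in $K$ for fixed dimension (Theorem 1). (2) For symmetric polytope models and a family of regularized learners, we find the limit of $\tau_\delta/\log(1/\delta)$, almost surely and in every $L^p$. The algorithm is exactly optimal for the instance that it ends up believing in (Theorem 2). (3) An integral test decides which of these learners are optimal on all misspecified instances. The others lose unbounded factors, already in dimension one (Theorem 3). (4) The conjecture is false for AdaHedge, the learner implemented in [17] (Theorem 4). Results (2)–(4) concern the algorithm started from one pull of each arm.

**Related work.** Forced exploration is used in [10, 12, 15, 19] and optimism in [6, 7, 17]. Ménard [15] runs exponential weights on empirical gains and mixes the result with the uniform distribution. He asks for a natural way of exploring without forcing it. Theorem 1 shows that, in linear and unstructured models, the learner already provides one. Jourdan and Degenne [13] observe experimentally that removing forced exploration changes little. Some Top Two rules for unstructured best-arm identification need no forced exploration when all means are distinct, and ties are a known difficulty for the greedy ones [14]. To our knowledge, no optimality guarantee was available for game-based Top-$m$ identification with empirical gains and no added exploration.

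Convergence to a wrong belief that the data never contradict is classical in adaptive control [4] and game theory [9]. Slivkins, Xu and Zuo [18] use such *decoys* to characterize when greedy regret minimization fails. We borrow their term, and their idea of trapping an algorithm through its initial samples. Our decoys have the correct answer and only make it slower to certify. Zhan, Han and Zhang [20] study best-arm identification by Tsallis-INF, where the learner is fed estimated losses rather than information gains. Our comparison of the learner's gains with the stopping statistic follows [6, 17]. The main new step shows that a learner cannot neglect arms unless it is collecting information about the answer.

## 2 Setting

Pulling arm $k\in[K]$ returns an independent $\mathcal N(\mu^k,1)$ reward. The mean vector $\mu$ belongs to a known model $\mathcal M$ of one of two kinds.

* A *linear model* is a $d$-dimensional subspace $\{A\theta:\theta\in\mathbb R^d\}$, where the rows $\phi_k$ of $A$ are the arm features. The unstructured model is the case $d=K$.
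* A *polytope model* is a convex polytope $\mathcal M=-\mathcal M\subseteq[-M,M]^K$. The main example is the misspecified linear model of [17],
$$\mathcal M=\{A\theta+\zeta:\ \theta\in\mathbb R^d,\ \|\zeta\|_\infty\le\varepsilon,\ \|A\theta+\zeta\|_\infty\le M\}.\tag{1}$$

Fix $1\le m<K$. For $\nu\in\mathcal M$, let $I(\nu)$ index the $m$ largest coordinates of $\nu$, with ties broken by a fixed rule. We always assume that the true instance has a unique answer:
$$\Delta:=\min_{i\in I(\mu),\,j\notin I(\mu)}(\mu^i-\mu^j)>0 .$$
Other ties are allowed. For $w\in\mathbb R_+^K$, write $\|u\|_w^2=\sum_kw^k(u^k)^2$ and define
$$\Lambda(\nu):=\{\lambda\in\mathcal M:\exists i\in I(\nu),\ j\notin I(\nu),\ \lambda^j\ge\lambda^i\},\qquad F(\nu,w):=\inf_{\lambda\in\Lambda(\nu)}\|\nu-\lambda\|_w^2 .$$
Let $\mathcal P(S)$ be the set of distributions supported on $S\subseteq[K]$, and set
$$h_S(\nu):=\max_{\omega\in\mathcal P(S)}F(\nu,\omega),\qquad T_S(\nu):=2/h_S(\nu),\qquad h:=h_{[K]},\qquad T^\star:=T_{[K]} .$$
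Thus $T_S$ is the characteristic time when only the arms of $S$ can be pulled.

**Definition 1 ($\delta$-correctness).** An algorithm is $\delta$-correct if, on every instance of $\mathcal M$, the probability that it stops and returns a set that is not a set of $m$ best arms is at most $\delta$.

For $\delta\le1/2$, the number of samples $\tau_\delta$ of such an algorithm satisfies $\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\log\frac1{2.4\delta}$ [10, 17]. These references use strict inequalities in $\Lambda(\mu)$. The value is the same, since $(1-s)\lambda-s\mu$ is a strict alternative for $\lambda\in\Lambda(\mu)$ and $s\in(0,1)$. An algorithm is *asymptotically optimal* at $\mu$ if $\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\to T^\star(\mu)$ as $\delta\to0$.

## 3 The empirical MisLid algorithm

### 3.1 Algorithm

Let $N_t$ count the pulls of each arm up to round $t$, initialization included. Let $\hat\mu_t$ be the empirical means, and let $\tilde\mu_t:=\arg\min_{\lambda\in\mathcal M}\|\lambda-\hat\mu_t\|_{N_t}$ be the least-squares estimate.

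> **Algorithm 1 (MisLid with zero bonuses).** Pull each arm of $\mathcal B$ once. For $t=1,2,\dots$:
> 1. If $Z_{t-1}:=F(\tilde\mu_{t-1},N_{t-1})>2\beta_{t-1,\delta}$, stop and return $I(\tilde\mu_{t-1})$.
> 2. Receive $\omega_t\in\mathcal P([K])$ from the learner.
> 3. Choose $\lambda_t\in\arg\min_{\lambda\in\Lambda(\tilde\mu_{t-1})}\|\tilde\mu_{t-1}-\lambda\|_{\omega_t}$.
> 4. Give the learner the gains $U_t^k:=(\tilde\mu^k_{t-1}-\lambda^k_t)^2$.
> 5. Pull $k_t\sim\omega_t$.

**Initialization phase.** In a linear model, $\mathcal B$ is a barycentric spanner [3]: a set of $d$ arms whose features generate all the others with coefficients in $[-1,1]$. In a polytope model, $\mathcal B=[K]$. This departs from [17], where only a spanner is pulled, but it makes the estimate unique. We write $D:=|\mathcal B|$.

**Stopping rule.** With $L:=\log(e/\delta)$, we use
$$\beta_{t,\delta}:=\Big(1+\frac1L\Big)\Big(L+\frac D2\log\big(1+(t+1)L\big)\Big).$$

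**Lemma 1.** *Algorithm 1 is $\delta$-correct for every learner.*

See Appendix B. Our limits and lower bounds use only that $\log(1/\delta)\le\beta_{t,\delta}\le L+O(\log L+\log(t+2))$.

**Online learners.** Let $G_t:=\sum_{s\le t}U_s$. *Hedge* with a positive prior $\pi$ and a parameter $\eta>0$ plays $\omega_t^k\propto\pi^k\exp(\eta G^k_{t-1}/\sqrt t)$. We also use the implicitly normalized learners of [2].

**Definition 2 ($\psi$-learner).** Let $\psi:[0,\infty)\to(0,1]$ be Lipschitz, strictly decreasing and integrable, with $\psi(0)=1$. Let $\eta>0$. The $\psi$-learner plays
$$\omega_t^k=\psi\big(z_t-\eta G_{t-1}^k/\sqrt t\big),$$
where $z_t$ is the unique number for which these weights are defined and sum to one.

The link $\psi(x)=e^{-x}$ gives Hedge with the uniform prior. The link $\psi(x)=(1+x)^{-1/(1-q)}$ gives regularization by the Tsallis entropy of order $q\in(0,1)$. On bounded gains, every $\psi$-learner has regret $O(\sqrt t)$ (Lemma 4), as required in [17].

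### 3.2 Sample complexity in linear and unstructured models

**Theorem 1.** *Let $\mathcal M$ be a linear model and let the learner be Hedge. Set*
$$\Theta:=2+\|\mu\|_\infty+\frac1\Delta+\eta+\frac1\eta+\max_{k\in\mathcal B}\frac1{\pi^k}+\max_{k\in[K]}\log\frac1{\pi^k}.$$
*There is a universal constant $C$ such that, for all $\delta\in(0,1)$,*
$$\mathbb E_\mu[\tau_\delta]\le T^\star(\mu)\log(1/\delta)+(\Theta+\log L)^C\sqrt L .$$
*In particular, Algorithm 1 is asymptotically optimal at $\mu$.*

See Appendix C for the proof. The algorithm needs no bound on $\mu$. If $\pi$ is the average of the uniform distributions on $\mathcal B$ and on $[K]$, the last two terms of $\Theta$ are at most $2d$ and $\log(2K)$.

**Why the learner explores.** Hedge can push a weight far below its prior only after its own cumulative gain exceeds order $\sqrt t$. In a linear model, the gain of a round is, up to a scale factor, a lower bound on the information acquired about *every* difference between arms. So either the weights stay comparable to the prior, or the learner is gaining. In both cases all gaps are being learned.

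## 4 Exact sample complexity under misspecification

The sampling rule does not depend on $\delta$, so we may let it run forever. Let $S:=\{k:N_t^k\to\infty\}$ be the random set of arms that it never abandons.

**Definition 3 (Decoys).** Let $\nu\in\mathcal M\setminus\Lambda(\mu)$ and $E:=\{k:\nu^k=\mu^k\}$. We call $\nu$ *self-confirming* if some optimal allocation of $\nu$ is supported on $E$. In that case $T^\star(\nu)=T_E(\mu)\ge T^\star(\mu)$. We call it a *decoy* if this inequality is strict.

**Theorem 2.** *Let $\mathcal M$ be a polytope model and let the learner be a $\psi$-learner. Almost surely, $\tilde\mu_t$ converges to a self-confirming instance $\mu_\infty$ that agrees with $\mu$ on $S$. Moreover,*
$$\frac{\tau_\delta}{\log(1/\delta)}\ \xrightarrow[\delta\to0]{}\ T_S(\mu)=T^\star(\mu_\infty)<\infty$$
*almost surely and in $L^p$ for every $p<\infty$.*

The proof is in Appendix D. With these learners, removing optimism never changes the order $\log(1/\delta)$. It changes the constant exactly when a useful arm can be abandoned.

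### 4.1 An integral test decides whether optimism can be dropped

**Theorem 3.** *Fix a $\psi$-learner.*

1. *If $\int_0^\infty x\psi(x)\,dx=\infty$, Algorithm 1 is asymptotically optimal in every polytope model, at every instance with a unique answer.*
2. *If $\int_0^\infty x\psi(x)\,dx<\infty$, then for every $\kappa>0$ there are a misspecified model (1) with $d=m=1$ and an instance $\mu$ with a unique answer such that, for all $\delta\in(0,1)$,*
$$\mathbb E_\mu[\tau_\delta]\ge\kappa\,T^\star(\mu)\log(1/\delta).$$

See Appendix E. In part 2, the parameters $K$, $\varepsilon$ and $M$ depend on $\kappa$. The Tsallis learner passes the test exactly when $q\le1/2$. Hedge fails it, although it is optimal in both the linear and the unstructured model.

The reason is that, under misspecification, an arm says something about $\theta$ only if its deviation from linearity is close to $\pm\varepsilon$. One unlucky sample can hide this. The arm then receives a gain of exactly zero, while the learner keeps gaining by certifying the correct answer slowly.

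We can also locate the failures instance by instance. For $\nu\in\mathcal M\setminus\Lambda(\mu)$, let $\mathcal U(\nu)$ be the convex hull of the vectors $((\nu^k-\lambda^k)^2)_k$ with $\lambda\in\Lambda(\mu)$. By the minimax theorem, $h(\nu)=\min_{U\in\mathcal U(\nu)}\max_kU^k$. A decoy is *strict* if every minimizer has $U^k<h(\nu)$ for all $k\notin E$.

**Proposition 1.** *Consider a polytope model and a $\psi$-learner with $\int_0^\infty x\psi(x)\,dx<\infty$. Algorithm 1 is asymptotically optimal at $\mu$ if $\mu$ has no decoy. It is not asymptotically optimal at $\mu$ if $\mu$ has a strict decoy.*

## 5 The conjecture fails for AdaHedge

AdaHedge [8] plays $\omega_t^k\propto\exp(\eta_tG_{t-1}^k)$ with $\eta_t=(\log K)/\Gamma_{t-1}$, where $\Gamma_0=0$ and
$$\Gamma_t=\Gamma_{t-1}+m_t-\langle\omega_t,U_t\rangle,\qquad m_t:=\frac1{\eta_t}\log\sum_k\omega_t^ke^{\eta_tU_t^k}.\tag{2}$$
While $\Gamma_{t-1}=0$, the weights are uniform and $m_t=\max_kU_t^k$.

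**Theorem 4.** *Let the learner be AdaHedge.*

1. *There is a universal $c>0$ with the following property. For all large $K$, there are a $K$-armed model (1) with $d=m=1$ and $\varepsilon$ of order $\sqrt{\log K}$, and an instance with $T^\star(\mu)\le400$, such that*
$$\mathbb P_\mu\Big(\forall\delta\in(0,1):\ \tau_\delta\ge\frac{cK}{\log K}\log\frac1\delta\Big)\ge\frac14 .$$
2. *Let $\mathcal M=\mathbb R^3$, $m=1$ and $\mu=(\Delta,0,0)$ with $\Delta>0$. For every $p>0$ there is $\delta_p>0$ such that $\mathbb E_\mu[\tau_\delta^p]=\infty$ for all $\delta\le\delta_p$.*

See Appendix F. Part 2 shows that Theorem 1 does not follow from the no-regret property alone. When two tied arms appear to be the best, the gains are of order $1/t$. Hedge then returns to its prior and explores. AdaHedge keeps an almost constant learning rate and can stay on the tied pair.

## 6 Discussion

Optimism can be removed from MisLid without losing asymptotic optimality, provided that the learner is chosen for that purpose. Hedge suffices in linear and unstructured models. Tsallis regularization of order at most $1/2$ suffices in all bounded misspecified models, and no larger order does.

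Several questions remain. Theorems 2 and 3(1) are asymptotic, and convergence may be very slow near the boundary of the integral test. Proposition 1 does not cover instances whose decoys are all non-strict. We do not know whether AdaHedge is asymptotically optimal on linear instances with pairwise distinct means.

# Appendix

## A Notation

We write
$$W_t:=\sum_{s\le t}\omega_s,\qquad G_t^*:=\max_kG_t^k,\qquad g_t:=\langle\omega_t,U_t\rangle=F(\tilde\mu_{t-1},\omega_t),\qquad H_t:=\sum_{s\le t}g_s .$$
Let $\mathcal V:=\mathcal M$ in a linear model and $\mathcal V:=\mathbb R^K$ in a polytope model. Then $\dim\mathcal V=D$, and $\|u\|_\infty\le\sqrt D\,\|u\|_{N_0}$ for $u\in\mathcal V$. We regard the rewards of each arm as an i.i.d. sequence drawn in advance.

The function $F(\nu,\cdot)$ is superadditive. If $\nu,\nu'\in\mathcal M$ and $I(\nu)\ne I(\nu')$, then $\nu'\in\Lambda(\nu)$ and $\nu\in\Lambda(\nu')$, an observation also used in [17]. If instead $I(\nu)=I(\nu')$, the triangle inequality applies. In both cases,
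$$\big|\sqrt{F(\nu,w)}-\sqrt{F(\nu',w)}\big|\le\|\nu-\nu'\|_w .\tag{3}$$

## B Concentration results

*Proof of Lemma 1.* Use the values on $\mathcal B$ as coordinates of $\mathcal V$. The features then lie in $[-1,1]^D$, and the design matrix satisfies $V_t\succeq I_D$ and $\operatorname{tr}V_t\le D(t+1)$. Let $\xi_t$ be the sum of the pulled features weighted by the noises. By [1, Theorem 1], for each $x>0$, with probability at least $1-\delta$ and for all $t$,
$$\xi_t^\top(V_t+xI_D)^{-1}\xi_t\le2\log(1/\delta)+\log\det(I_D+V_t/x).$$
The least-squares estimate over $\mathcal V$ has squared $N_t$-error $\xi_t^\top V_t^{-1}\xi_t$. Projecting onto the convex set $\mathcal M$ does not increase this error. Since $V_t+xI_D\preceq(1+x)V_t$,
$$\|\tilde\mu_t-\mu\|_{N_t}^2\le(1+x)\big(2\log(1/\delta)+D\log(1+(t+1)/x)\big).\tag{4}$$
For $x=1/L$, the right side is at most $2\beta_{t,\delta}$. If $I(\tilde\mu_t)$ is a wrong answer, then $\mu\in\Lambda(\tilde\mu_t)$. Hence $Z_t\le2\beta_{t,\delta}$ and the algorithm does not stop. This argument does not use $\Delta>0$. ∎

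**Lemma 2 (Good event).** *For $p\ge2$ there is $C_p\ge2$ such that, for $t\ge2$ and $\alpha:=C_pD\log t$, the following event $\mathcal E_t$ has probability at least $1-t^{-p}$. For all $s\le t$ and $u\in\mathcal V$,*
$$\|\tilde\mu_s-\mu\|_{N_s}^2\le\alpha,\qquad \|u\|_{W_s}\le\|u\|_{N_s}+\sqrt\alpha\,\|u\|_\infty .$$

*Proof.* The first bound is (4) with $x=1$ and $\delta=t^{-p}/2$.

For the second, fix $u$ with $\|u\|_\infty\le1$. Put $a_s=\sum_{r\le s}(u^{k_r})^2\le\|u\|_{N_s}^2$ and $b_s=\|u\|_{W_s}^2$. For $\gamma\in(0,1]$ and $X\in[0,1]$, we have $e^{-\gamma X}\le1-(\gamma-\gamma^2/2)X$. So $\exp((\gamma-\gamma^2/2)b_s-\gamma a_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-y}$,
$$b_s-a_s\le\gamma b_s/2+y/\gamma\quad\text{for all }s .$$
Set $y=\log(2t^{p+1}(3t)^D)$. Take a union bound over $1/\gamma\in\{1,\dots,t\}$ and over a $(1/t)$-net of the unit ball of $(\mathcal V,\|\cdot\|_\infty)$ with at most $(3t)^D$ points.

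If $b_s>y$, choosing $1/\gamma=\lceil\sqrt{b_s/y}\rceil$ gives $\sqrt{b_s}\le\sqrt{a_s}+\frac52\sqrt y$. This is trivial if $b_s\le y$. Both $\sqrt{a_s}$ and $\sqrt{b_s}$ are $\sqrt t$-Lipschitz in $u$, so passing from the net to the ball costs at most $2$. Homogeneity concludes. ∎

## C Sample complexity in linear models

Let $\operatorname{osc}(u):=\max_ku^k-\min_ku^k$.

**Lemma 3.** *Let $\mathcal M$ be linear, let $\nu\in\mathcal M$ satisfy $\|\nu\|_\infty\le R$, and let $w\in\mathbb R_+^K$.*

(a) *For all $u\in\mathcal M$, $\ F(\nu,w)\operatorname{osc}(u)^2\le16R^2\|u\|_w^2$.*

(b) *If $w$ is positive on $\mathcal B$, every closest alternative $\lambda$ to $\nu$ satisfies $\|\lambda-\nu\|_\infty\le5R$.*

(c) *If $\operatorname{osc}(\nu-\mu)=x\Delta$ with $x<1$, then $(1-x)^2F(\mu,w)\le F(\nu,w)\le(1+x)^2F(\mu,w)$.*

*Proof.* (a) Assume $\operatorname{osc}(u)>0$. Some $i\in I(\nu)$ and $j\notin I(\nu)$ satisfy $|u^i-u^j|\ge\operatorname{osc}(u)/2$. Since $\nu^i-\nu^j\le2R$, there is $s$ with $|s|\le4R/\operatorname{osc}(u)$ and $\nu+su\in\Lambda(\nu)$.

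(b) Let $u=\lambda-\nu\ne0$. Then $\|u\|_w^2=F(\nu,w)>0$, and (a) gives $\operatorname{osc}(u)\le4R$. Since $0\in\Lambda(\nu)$, we have $\|u\|_w\le\|\nu\|_w$, so some $|u^k|$ is at most $R$.

(c) Here $I(\nu)=I(\mu)$, and
$$F(\nu,w)=\min_{i\in I(\mu),\,j\notin I(\mu)}(\nu^i-\nu^j)^2\inf\{\|u\|_w^2:u\in\mathcal M,\ u^i-u^j=1\}.$$
Each ratio $(\nu^i-\nu^j)/(\mu^i-\mu^j)$ lies in $[1-x,1+x]$. ∎

### Proof of Theorem 1

Fix $t\ge2$ and work on $\mathcal E_t$ with $p=2$. The symbol $\mathrm{poly}$ denotes deterministic quantities bounded by a universal power of $\Theta+\log t$. Note that $d\le\Theta$.

Let $e_s:=\tilde\mu_s-\mu$. For $s\le t$, Lemma 2 gives
$$\|e_s\|_\infty\le\sqrt{d\alpha},\qquad\|e_s\|_{W_s}\le a:=\sqrt\alpha+\alpha\sqrt d,\qquad\|\tilde\mu_s\|_\infty\le R:=\|\mu\|_\infty+\sqrt{d\alpha}.$$
By Lemma 3(b), $U_s^k\le B:=25R^2$. Since $0$ is always an alternative, $g_s\le R^2$ and $h:=h(\mu)\le R^2$. The uniform allocation on $\mathcal B$ shows that $h\ge\Delta^2/(4d^2)$.

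**Step 1. Two properties of Hedge.** Let $\eta_s=\eta/\sqrt s$ and $\Phi_s(x)=x^{-1}\log\sum_k\pi^ke^{xG_s^k}$. Define $m_s$ as in (2), so that $m_s=\Phi_s(\eta_s)-\Phi_{s-1}(\eta_s)$. Since $\Phi_s$ is nondecreasing in $x$,
$$\Phi_s(\eta_{s+1})\le\Phi_s(\eta_s)\le\sum_{r\le s}m_r .$$
Hoeffding's lemma gives $m_r\le g_r+\eta_rB^2/8$. Also $G_s^k\le\Phi_s(\eta_s)+\log(1/\pi^k)/\eta_s$. Hence
$$G_s^*\le H_s+\mathrm{poly}\cdot\sqrt s .\tag{5}$$
Next, $m_r\le B$ always, and $m_r\le2g_r$ once $\eta_rB\le1$. Since $G_{s-1}^k\ge0$,
$$\omega_s^k\ge\pi^ke^{-\eta_s\Phi_{s-1}(\eta_s)}\ge\pi^k\exp\big(-\eta_s(2H_{s-1}+\eta^2B^3)\big).\tag{6}$$

**Step 2. The learner explores.** Sum Lemma 3(a) over rounds $r\le s$, with $\nu=\tilde\mu_{r-1}$, $w=\omega_r$ and $u=e_s$. This gives
$$H_s\operatorname{osc}(e_s)^2\le16R^2a^2 .\tag{7}$$
Let $s\ge\eta^6B^6$. If $H_s\ge\sqrt s/\eta$, then (7) gives $\operatorname{osc}(e_s)\le\mathrm{poly}\cdot s^{-1/4}$.

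Otherwise, (6) gives $\omega_r^k\ge e^{-5}\pi^k$ for $s/2<r\le s$. Then $W_s^k\ge s/(2e^5\Theta)$ on $\mathcal B$, so $\|e_s\|_\infty^2\le2e^5\Theta da^2/s$.

Covering both cases, there is an integer $s_1=\mathrm{poly}$ such that $x_s:=\operatorname{osc}(e_s)/\Delta\le1/2$ for $s_1\le s\le t$.

**Step 3. The learner gains at the optimal rate.** Let $\omega^\star$ be an optimal allocation of $\mu$. For $r>s_1$, Lemma 3(c) gives
$$\langle\omega^\star,U_r\rangle\ge F(\tilde\mu_{r-1},\omega^\star)\ge(1-x_{r-1})^2h .\tag{8}$$
By (5), $H_s\ge sh/8$ for $s_2\le s\le t$, for some integer $s_2=\mathrm{poly}$ with $s_2\ge s_1$. Now (7) improves to $x_s\le\mathrm{poly}/\sqrt s$ on this range. Using (8) and (5) again, $H_t\ge th-\mathrm{poly}\cdot\sqrt t$.

**Step 4. From gains to the stopping statistic.** By superadditivity and Lemma 3(c),
$$F(\mu,W_t)\ge\sum_{s_2<r\le t}(1-2x_{r-1})g_r\ge th-\mathrm{poly}\cdot\sqrt t .$$
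Apply Lemma 2 to $u=\lambda-\tilde\mu_t$, where $\lambda$ attains $Z_t$. By Lemma 3(b) and (3),
$$\sqrt{Z_t}\ge\sqrt{F(\tilde\mu_t,W_t)}-5R\sqrt\alpha\ge\sqrt{F(\mu,W_t)}-a-5R\sqrt\alpha .$$
Since $F(\mu,W_t)\le R^2t$, we obtain $Z_t\ge th-\mathrm{poly}\cdot\sqrt t$.

**Step 5. Computing the sample complexity.** We have $2\beta_{t,\delta}\le2L+2+2d\log(1+(t+1)L)$ and $1/h\le4\Theta^4$. So, for a large universal $C$, the algorithm has stopped on $\mathcal E_t$ whenever
$$t\ge t_\delta:=\big\lceil T^\star(\mu)L+(\Theta+\log L)^C\sqrt L\,\big\rceil .$$
Thus $\mathbb E_\mu[\tau_\delta]\le d+t_\delta+\sum_{t\ge1}t^{-2}$. Enlarging $C$ gives the theorem. ∎

## D Sample complexity in polytope models

All gains now lie in $[0,B]$ with $B:=4M^2$.

**Lemma 4.** *A $\psi$-learner satisfies $G_t^*\le H_t+C\sqrt t$, where $C$ depends only on $\psi,\eta,K,B$. Moreover,*
$$\psi\Big(\psi^{-1}(1/K)+\frac{\eta G^*_{t-1}}{\sqrt t}\Big)\le\omega_t^k\le\psi\Big(\frac{\eta(G_{t-1}^*-G_{t-1}^k)}{\sqrt t}\Big).\tag{9}$$

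*Proof.* Let $\mathcal R(\omega)=-\sum_k\int_0^{\omega^k}\psi^{-1}$ and $\eta_t=\eta/\sqrt t$. By the first-order conditions, $\omega_t$ maximizes $\eta_t\langle\omega,G_{t-1}\rangle-\mathcal R(\omega)$. The range of $\mathcal R$ has length at most $K\int\psi$, and $\mathcal R$ is $\sigma$-strongly convex with $\sigma=1/\mathrm{Lip}(\psi)$. The standard regret bound for follow-the-regularized-leader [16, Chapter 7] is then
$$\frac{K\int\psi}{\eta_t}+\sum_{s\le t}\frac{\eta_s\|U_s\|_2^2}{2\sigma}=O(\sqrt t).$$
The largest weight lies in $[1/K,1]$. Hence $0\le z_t-\eta_tG^*_{t-1}\le\psi^{-1}(1/K)$, which gives (9). ∎

**Lemma 5 (Limits of projections).** *Let $y_n\to y$ in $\mathbb R^K$ and $S\subseteq[K]$. Let $w_n$ be positive weights with $w_n^k\to\infty$ for $k\in S$ and $w_n^k=w^k$ for $k\notin S$. Suppose that some point of $\mathcal M$ agrees with $y$ on $S$. Among such points, let $\nu$ be the unique minimizer of $\sum_{k\notin S}w^k(\nu^k-y^k)^2$. Then the $\|\cdot\|_{w_n}$-projection $\nu_n$ of $y_n$ onto $\mathcal M$ converges to $\nu$.*

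*Proof.* Take a subsequence with $\nu_n\to\bar\nu$, and let $J=\{k\in S:\bar\nu^k=y^k\}$. Hoffman's bound [11] states that the distance to the solution set of a feasible linear system is at most a constant times the largest constraint violation. The constant depends only on the matrix of the system.

Apply it to the point $\nu$ and the system "$\lambda\in\mathcal M$, $\lambda=\nu_n$ on $J$". We obtain solutions $\lambda_n\to\nu$. By optimality of $\nu_n$,
$$\sum_{k\notin J}w_n^k\big[(\nu_n^k-y_n^k)^2-(\lambda_n^k-y_n^k)^2\big]\le0 .$$
A term with $k\in S\setminus J$ would tend to $+\infty$, while the terms with $k\notin S$ are bounded. So $J=S$. Passing to the limit shows that $\bar\nu$ is a minimizer, so $\bar\nu=\nu$. ∎

### Proof of Theorem 2

Constants $c,C>0$ may depend on $\mathcal M,\mu,\psi,\eta,p$, but not on $t$ or $\delta$. In Steps 1–3 we work on $\mathcal E_t$, with $t$ larger than such a constant.

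**Step 1. From gains to the stopping statistic.** Lemma 2 applied to a coordinate vector gives $W_s^k\le2N_s^k+2\alpha$. As $N_s^k\ge1$, this yields $1+W_s^k\le5\alpha N_s^k$, and so
$$(\tilde\mu_s^k-\mu^k)^2\le\frac{5\alpha^2}{1+W_s^k}\qquad(s\le t).\tag{10}$$
Using $x\le2\log(1+x)$ on $[0,1]$,
$$Q:=\sum_{s\le t}\|\tilde\mu_{s-1}-\mu\|_{\omega_s}^2\le10K\alpha^2\log(1+t).$$
By (3), Minkowski's inequality and superadditivity, $\sqrt{H_t}\le\sqrt{F(\mu,W_t)}+\sqrt Q$. By Lemma 2 and (3), $\sqrt{F(\mu,W_t)}\le\sqrt{Z_t}+(2M+1)\sqrt\alpha$. Therefore
$$\sqrt{H_t}\le\sqrt{Z_t}+C\log^2t .\tag{11}$$

**Step 2. The sampled arms determine the answer.** Call a set of arms *decisive* if no $\lambda\in\Lambda(\mu)$ agrees with $\mu$ on it. The set $[K]$ is decisive. By compactness, there is $\rho>0$ such that every $\lambda\in\Lambda(\mu)$ differs from $\mu$ by at least $2\rho$ on some arm of each decisive set.

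Let $n=\lfloor t/2\rfloor$ and $S_t=\{k:W_n^k\ge t^{1/4}\}$. We claim that $S_t$ is decisive.

Otherwise, some $\lambda^\circ\in\Lambda(\mu)$ agrees with $\mu$ on $S_t$. In each round $s$, the set $\Lambda(\tilde\mu_{s-1})$ contains $\lambda^\circ$ or $\mu$. Hence
$$g_s\le\|\tilde\mu_{s-1}-\mu\|_{\omega_s}^2+B\sum_{k\notin S_t}\omega_s^k,\qquad H_n\le Q+BKt^{1/4}\le\sqrt t .$$
Lemma 4 gives $G_n^*\le C\sqrt t$. By (9), $\omega_s^k\ge c$ for all $k$ and all $n/2<s\le n$. So $S_t=[K]$, a contradiction.

**Step 3. Moment bounds.** Let $n\le s\le t$. By (10), $\tilde\mu_s$ is within $\rho$ of $\mu$ on $S_t$. It follows that $\tilde\mu_s\notin\Lambda(\mu)$, that $I(\tilde\mu_s)=I(\mu)$, and that $\max_kU_{s+1}^k\ge\rho^2$. Thus $G_t^*\ge\rho^2t/(2K)$. Lemma 4 and (11) give $Z_t\ge ct$.

Consequently $\mathbb P_\mu(\tau_\delta>K+t)\le t^{-p}$ for all $t\ge CL$. Since $p$ is arbitrary, the family $\tau_\delta/L$ is bounded in every $L^p$.

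**Step 4. Convergence of the estimate.** By the Borel–Cantelli lemma, almost surely $\mathcal E_t$ holds for all large $t$. The arms of $S_t$ then have at least $t^{1/4}/2-\alpha$ pulls. So eventually $S_t\subseteq S$, and $S$ is decisive.

The empirical means converge to $\mu$ on $S$ and are eventually constant elsewhere. By Lemma 5, $\tilde\mu_t$ converges to a point $\mu_\infty\in\mathcal M$ that agrees with $\mu$ on $S$. Since $S$ is decisive, $\mu_\infty\notin\Lambda(\mu)$. In particular $h_S(\mu_\infty)=h_S(\mu)>0$.

**Step 5. The limit.** For every allocation $\omega$, we have $\langle\omega,U_t\rangle\ge F(\tilde\mu_{t-1},\omega)\to F(\mu_\infty,\omega)$. By Lemma 4 and (11),
$$\liminf_{t\to\infty}Z_t/t\ge h(\mu_\infty)\ge h_S(\mu_\infty)=h_S(\mu).$$
Conversely, $\sqrt{Z_t}\le\sqrt{F(\mu,N_t)}+\sqrt\alpha$, and
$$F(\mu,N_t)\le(t+K)h_S(\mu)+B\sum_{k\notin S}N_t^k .$$
The last sum is bounded in $t$. Hence $Z_t/t\to h_S(\mu)=h(\mu_\infty)$, and $\mu_\infty$ is self-confirming.

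Since $\beta_{t,\delta}=L+O(\log L+\log(t+2))$, the first time at which $Z_t>2\beta_{t,\delta}$ is equivalent to $2L/h_S(\mu)$ as $\delta\to0$. Step 3 turns this almost sure convergence into convergence in every $L^p$. ∎

## E The integral test

### E.1 Proof of Theorem 3(1)

By (9), $\omega_t^k\ge\psi(\psi^{-1}(1/K)+\eta B\sqrt t)$. The sum of these bounds diverges when $\int x\psi(x)\,dx=\infty$. By the conditional Borel–Cantelli lemma, $S=[K]$ almost surely. Theorem 2 concludes. ∎

### E.2 A hard misspecified instance

Let $n\ge1$, $K\ge n+2$ and $d=m=1$. Set $\varepsilon=\sqrt{200\log(100(n+1))}$ and $M=5\varepsilon$. The instance is as follows.

| Arms | Feature | Mean |
|---|---|---|
| arm 1 | $1$ | $2.4\varepsilon$ |
| arm 2, the *witness* | $1/(10\varepsilon)$ | $-\varepsilon+0.16$ |
| $n$ *rivals* | $1/2$ | $1.5\varepsilon$ |
| $K-n-2$ *idle* arms | $0$ | $0$ |

It belongs to the model (1), with $\theta=1.5\varepsilon$.

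**Lemma 6.** *This instance has $T^\star(\mu)\le400$. Consider a learner with positive weights. Suppose that there are numbers $b_t$ with $\sum_tb_t\le1/4$ such that the witness has weight at most $b_t$ in round $t$ whenever, in all earlier rounds,*
$$\text{the witness gained }0,\quad\text{and arm 1 and the rivals gained at least }\varepsilon^2/5\text{ in total.}\tag{12}$$
*Then, with probability at least $1/4$, $\ \tau_\delta\ge n\varepsilon^{-2}\log(1/\delta)$ for all $\delta$.*

*Proof.* **The characteristic time.** Let $\lambda\in\Lambda(\mu)$ have parameter $\theta$. If $\theta\ge2.6\varepsilon$, its witness coordinate is at least $0.26-\varepsilon$, which is $0.1$ above the true mean. Otherwise $\lambda^k\le2.3\varepsilon$ for all $k\ne1$, so $\lambda^1\le\mu^1-0.1\varepsilon$. The uniform allocation on arms 1 and 2 thus gives $h(\mu)\ge1/200$.

**The trapping event.** Let $\mathcal G$ be the following event on the reward sequences: all running means of arm 1 and of the rivals are within $0.1\varepsilon$ of their expectations, and the first reward of the witness lies in $[-\varepsilon+0.5,\varepsilon]$. By Gaussian tail bounds and independence,
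$$\mathbb P(\mathcal G)\ge\big(1-4(n+1)e^{-\varepsilon^2/200}\big)\,\mathbb P\big(0.34\le\mathcal N(0,1)\le2\varepsilon-0.16\big)>1/3 .$$

Assume that $\mathcal G$ holds and that the witness has not been pulled again. Its empirical mean is compatible with every $\theta\in[0,5\varepsilon]$. In addition:

* $\theta=2\varepsilon$ allows arm 1 in $[\varepsilon,3\varepsilon]$ and the rivals in $[0,2\varepsilon]$;
* $\theta=3\varepsilon$ allows arm 1 in $[2\varepsilon,4\varepsilon]$ and the rivals in $[0.5\varepsilon,2.5\varepsilon]$.

So $\tilde\mu$ equals $\hat\mu$, except that idle arms are clipped to $[-\varepsilon,\varepsilon]$. Its best arm is arm 1.

**The witness gains nothing.** Lowering coordinate 1 of $\tilde\mu$ to $1.4\varepsilon$ gives an alternative, with $\theta=2\varepsilon$. A closest alternative $\lambda_t$ costs no more than this one, so $\lambda_t^1\in[1.4\varepsilon,3.6\varepsilon]$. Any parameter of $\lambda_t$ therefore lies in $[0.4\varepsilon,4.6\varepsilon]$.

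The witness and idle coordinates of $\lambda_t$ are then below $1.4\varepsilon$, so some rival $j$ has $\lambda_t^j\ge\lambda_t^1$. Resetting the witness coordinate to its empirical mean keeps $\lambda_t$ an alternative. By optimality, that coordinate was never moved. Also $U_t^1+U_t^j\ge(0.7\varepsilon)^2/2$. This proves (12).

**Conclusion.** Given reward sequences in $\mathcal G$, the witness is never pulled again with probability at least $1-\sum_tb_t\ge3/4$. In that case, raising the least sampled rival to $2.5\varepsilon$ gives an alternative, with $\theta=3\varepsilon$. So $Z_t\le1.21\varepsilon^2(n+t)/n$ for all $t$. Stopping requires $Z_t>2\log(1/\delta)$, and then $\tau_\delta=K+t\ge n\varepsilon^{-2}\log(1/\delta)$. ∎

*Proof of Theorem 3(2).* Choose $n$ with $n/\varepsilon^2\ge1600\kappa$. Under (12), the witness has the smallest weight, and $G_{t-1}^*\ge(t-1)\varepsilon^2/(5(n+1))$. By (9), we may take
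$$b_t=\min\Big\{\frac1K,\ \psi\Big(\frac{\eta\varepsilon^2(t-1)}{5(n+1)\sqrt t}\Big)\Big\}.$$
The second term does not depend on $K$, and it is summable because $\int x\psi(x)\,dx<\infty$. By dominated convergence, $\sum_tb_t\le1/4$ for large $K$. Lemma 6 concludes. ∎

### E.3 Proof of Proposition 1

The first claim follows from Theorem 2. For the second, let $\nu$ be a strict decoy. By compactness there is $c>0$ with the following property. If $U$ is within $\ell_\infty$-distance $c$ of $\mathcal U(\nu)$ and $\max_jU^j\le h(\nu)+c$, then
$$U^k\le\max_jU^j-c\quad\text{for all }k\notin E.\tag{13}$$

Choose $0<r\le c/(4M)$ such that every $\nu'\in\mathcal M$ with $\|\nu'-\nu\|_\infty\le r$ satisfies $I(\nu')=I(\mu)$ and $h(\nu')<\min\{h(\nu)+c/2,\,h(\mu)\}$.

There is $r'>0$ such that, whenever $\|y-\nu\|_\infty\le r'$, the projection of $y$ with any positive integer weights is within $r$ of $\nu$. Indeed, a sequence of counterexamples with $y_n\to\nu$ would have a subsequence along which each weight is constant or diverges. This contradicts Lemma 5.

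Let $\mathcal G$ be the event that the first reward of each $k\notin E$ is within $r'$ of $\nu^k$, and that all running means of each $k\in E$ are within $r'$ of $\nu^k=\mu^k$. It has positive probability: require a long initial segment of noises to be small, and use Gaussian tail bounds afterwards.

Let $\mathbb Q$ be the law of the algorithm modified to draw $k_t$ from $\omega_t$ conditioned on $E$. Under $\mathbb Q$, on $\mathcal G$, all estimates are within $r$ of $\nu$. Hence $G_t/t$ is within $c$ of $\mathcal U(\nu)$, and $H_t\le t(h(\nu)+c/2)$. By Lemma 4 and (13), $G_t^*-G_t^k\ge ct$ for $k\notin E$ and large $t$. By (9), the weights outside $E$ are summable. Therefore
$$\mathbb P_\mu(\mathcal G\text{ and }k_t\in E\text{ for all }t)=\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal G}\prod_t\omega_t(E)\Big]>0 .$$
On this event $T^\star(\mu_\infty)>T^\star(\mu)$. The weak inequality always holds, so Theorem 2 concludes. ∎

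## F Lower bounds for AdaHedge

Let $K\ge3$ and let the gains lie in $[0,B]$. We use the following variant of the bounds in [8]:
$$\Gamma_t^2\le(4B^2+3BH_t)\log^2K .\tag{14}$$
To prove it, note that the increments of $\Gamma$ lie in $[0,B]$. So $\Gamma$ is at most $2B\log K$ when it first reaches $B\log K$. Afterwards $\eta_sB\le1$, and $e^x\le1+x+x^2$ on $[0,1]$ gives $\Gamma_s-\Gamma_{s-1}\le\eta_sBg_s$. Then
$$\Gamma_s^2-\Gamma_{s-1}^2\le3\Gamma_{s-1}(\Gamma_s-\Gamma_{s-1})\le3Bg_s\log K,$$
and summing proves (14).

### F.1 Proof of Theorem 4(1)

Take the instance of Appendix E.2, for which $B=100\varepsilon^2$. Suppose that (12) holds up to round $t\ge1$, so that $\Gamma_1>0$. Define
$$\Psi_s(x):=\frac1x\log\sum_ke^{xG_s^k},\qquad\Psi_s(\infty):=G_s^*,\qquad\Phi:=\Psi_t(\eta_{t+1})-\Gamma_t .$$
Since $\Psi_s$ is nonincreasing in $x$, we have $m_s\le\Psi_s(\eta_{s+1})-\Psi_{s-1}(\eta_s)$. Summing gives $H_t+\Gamma_t\le\Psi_t(\eta_{t+1})$, that is, $H_t\le\Phi$.

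Let $\bar G$ be the average of $G_t^k$ over arm 1 and the rivals. By (12), $\bar G\ge Bt/(500(n+1))$. The weight of the witness in round $t+1$ equals $K^{-1}e^{-\eta_{t+1}\Phi}$. By Jensen's inequality, it is also at most $(n+1)^{-1}e^{-\eta_{t+1}\bar G}$.

Put $X=\max\{\Phi,\bar G\}$ and $f(x)=x/\sqrt{4+3x}$, which is increasing. By (14), $\eta_{t+1}X\ge f(X/B)$. We may therefore take
$$b_{t+1}=\min\Big\{\frac1K,\ \frac1{n+1}\exp\Big(-f\Big(\frac t{500(n+1)}\Big)\Big)\Big\}\qquad(t\ge0).$$
Then
$$\sum_tb_t\le\frac1K+500\int_0^\infty\min\Big\{\frac{n+1}K,\ e^{-f(x)}\Big\}\,dx .$$
This is at most $1/4$ when $K\ge C_0(n+1)$, for a universal $C_0\ge2$. Choose $n+1=\lfloor K/C_0\rfloor$ and apply Lemma 6. ∎

### F.2 Proof of Theorem 4(2)

**Step 1. A reference process.** Under $\mathbb Q$, the arms $k_s$ are i.i.d. uniform on $\{2,3\}$. Let $Y_s$ be the difference of the empirical means of these two arms, and let $1/u_s$ be the sum of their inverse counts. Feed AdaHedge the gains $(0,x_s,x_s)$ with $x_s=Y_{s-1}^2/4$. Put
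$$X_s:=\sum_{r\le s}x_r,\qquad a_s:=\eta_{s+1}X_s-\log s .$$
Arms 2 and 3 have equal weights, and
$$\omega_{s+1}^1=\frac1{1+2se^{a_s}},\qquad0\le\Gamma_s-\Gamma_{s-1}\le\omega_s^1x_s .\tag{15}$$
The last inequality follows from $m_s\le x_s$. We will keep $a_s$ in a fixed interval at a small cost in probability.

With positive probability, the two counts differ by at most $s^{2/3}$ for all $s\ge1$. Condition on any such sequence of arms. Then $u_s=(1+o(1))s/4$, uniformly over these sequences. The process $Y$ is centered Gaussian, with $\operatorname{Cov}(Y_r,Y_s)=1/u_s$ for $r\le s$. So we may write $\sqrt{u_s}\,Y_s=\xi(\log u_s)$, where $\xi$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|r-r'|/2}$.

**Step 2. One block.** Take $\ell$ large with $e^\ell$ an integer, and put $s_j=s_0e^{j\ell}$. Let $\mathcal D_j^\pm$ be the event that

* $\pm(X_{s_{j+1}}-X_{s_j}-\ell)\in[1,\ell/2]$;
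* $\sqrt{u_s}|Y_s|$ is at most $b$ on $[s_j,s_{j+1}]$ and at most $2$ at $s_{j+1}$.

For $\ell$ large, then $b$ large, then $s_0$ large, each of these two events has conditional probability at least $1/3$ given any past with $\sqrt{u_{s_j}}|Y_{s_j}|\le2$.

To see this, shift time so that the block starts at $0$. As $s_0\to\infty$, the increment of $X$ is a Riemann sum converging to $\int_0^\ell\xi^2$, uniformly in $j$. By the central limit theorem for the Ornstein–Uhlenbeck process, $(\int_0^\ell\xi^2-\ell)/\sqrt\ell\Rightarrow\mathcal N(0,4)$. So the probability of the first condition tends to $1/2$. Also $\mathbb P(|\xi(\ell)|>2)$ tends to a limit below $0.05$, and the bound by $b$ holds with probability tending to one as $b\to\infty$. These limits are uniform over $|\xi(0)|\le2$, because the starting point only contributes $\xi(0)e^{-r/2}$ to $\xi(r)$.

**Step 3. The initial state.** The quantity $\eta_{s_0+1}X_{s_0}$ is unchanged when all gains are multiplied by a constant. Consider $(x_1,\dots,x_{s_0})=(1,y,\dots,y)$. At $y=0$ this quantity is $3\log3$. At $y=1$ it is at least $s_0/\sqrt{4+3s_0}$, by (14). For large $s_0$, continuity gives $y\in(0,1)$ with $a_{s_0}=5\ell$. Rescale these gains so that $\eta_{s_0+1}=1$.

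The vector $(Y_0,\dots,Y_{s_0})$ has a positive density. So with positive probability it lies in a fixed compact set on which $Y_0\ne0$ and
$$|\eta_{s_0+1}-1|\le\frac1{20\ell},\qquad a_{s_0}\in[4\ell,6\ell],\qquad\sqrt{u_{s_0}}|Y_{s_0}|\le2 .$$

**Step 4. Feedback.** In block $j$, require $\mathcal D_j^+$ if $a_{s_j}\le5\ell$, and $\mathcal D_j^-$ otherwise. For large $s_0$, we show by induction on $s\ge s_0$ that
$$|\eta_{s+1}-1|\le\frac1{10\ell},\qquad a_s\in[\ell,8\ell],\qquad a_{s_j}\in[4\ell,6\ell].$$
While these bounds hold, (15) gives $\Gamma_{s+1}-\Gamma_s\le2b^2/s^2$. So the learning rate changes by $O(b^2/s_j)$ after time $s_j$, which proves the first bound. Within block $j$,
$$a_s-a_{s_j}=\eta_{s+1}(X_s-X_{s_j})-\log(s/s_j)+(\eta_{s+1}-\eta_{s_j+1})X_{s_j}.$$
Here $X_{s_j}\le2(\log s_j+6\ell)$ and $X_s-X_{s_j}\le3\ell/2$. Hence $a_s-a_{s_j}$ is within $1/2$ of $X_s-X_{s_j}-\log(s/s_j)$, which lies in $[-\ell,3\ell/2]$. This proves the second bound. Over a whole block, $a$ changes in the direction of $5\ell$ by at most $\ell$, which proves the third.

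Let $t=s_j$. From now on, $c$ and $C$ do not depend on $j$ or $\delta$. We have built an event of $\mathbb Q$-probability at least $c3^{-j}\ge ct^{-2/\ell}$ on which
$$u_sY_s^2\le C\ \ (0\le s\le t),\qquad x_s\le C\omega_s^1\ \ (1\le s\le t),\qquad\sum_{s\le t}\omega_s^1\le C+e^{-\ell}\log t .\tag{16}$$

**Step 5. Back to the algorithm.** Let $v=\sqrt{(6/\ell)\log t}$, with $t$ large. The probability that some running mean of arm 2 or 3 falls below $-v$ is at most $4t^{-3/\ell}$. Excluding this keeps at least half of the probability above. Independently, the first reward of arm 1 is below $-2v$ with probability at least $t^{-13/\ell}$.

On the resulting event, the alternative that equalizes arms 2 and 3 costs at most $x_s$. The one that equalizes arm 1 with the empirical best arm costs at least $v^2\omega_s^1/2$. By (16), the former is the unique closest alternative for large $t$. So, as long as arm 1 is not pulled, Algorithm 1 produces exactly the reference gains. It does not stop if $2\log(1/\delta)\ge C$, since $Z_s\le u_sY_s^2\le C$.

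Along these paths, the likelihood ratio of the true sampling rule to the reference rule is
$$\prod_{s\le t}(1-\omega_s^1)\ge\exp\Big(-2\sum_{s\le t}\omega_s^1\Big)\ge ct^{-1/\ell}.$$
Hence $\mathbb P_\mu(\tau_\delta>t)\ge ct^{-16/\ell}$ for $t=s_j$ and all large $j$. With $\ell>16/p$, the quantity $t^p\,\mathbb P_\mu(\tau_\delta>t)$ is unbounded, so $\mathbb E_\mu[\tau_\delta^p]=\infty$. ∎
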